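\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Generalization Bounds from the Spectrum of Locally Elastic Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally elastic stability bounds the effect of a training example $z'$ on the loss at a point $z$ by $\beta(z',z)/m$, where $m$ is the sample size. Existing generalization bounds measure the kernel $\beta$ by a norm. We show that its spectral radius $\rho$, which can be far smaller, governs the tail of the generalization gap. For losses in $[0,M]$, the gap obeys Hoeffding's inequality with its exact constant, up to an additive term free of the confidence level $\delta$, as long as $\log(1/\delta)$ stays below roughly $mM^2/(8(\rho+M)^2)$. Past that point, stability costs $\rho\log(1/\delta)/m$ with a coefficient arbitrarily close to one. For every bounded kernel, the threshold $1/\rho$ in the underlying exponential inequality cannot be raised. For uniform stability, where the optimal rate was known up to a large constant, our results determine the best constant within a factor of two. A second bound has explicit constants, allows unbounded kernels, and depends on $\beta$ only through its averages over directed cycles.
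\end{abstract}

\section{Introduction}

The error of a predictor on $m$ held-out examples is controlled by Hoeffding's inequality. Its error on the training set is not, and algorithmic stability is one way to measure what is lost by reusing the data. Uniform stability \citep{BE02} summarizes the algorithm by the largest change in loss that deleting one example can cause. \citet{DHS21} refined this number to a function $\beta(z',z)/m$ of the deleted example $z'$ and the evaluation point $z$, and named the resulting property \emph{locally elastic stability}.

Their main theorem concerns losses in $[0,M]$ and a bounded kernel $\beta$ that does not depend on $m$ and is Lipschitz in $z'$ on a bounded finite-dimensional domain. Write $\mu=\sup_{z'}\E_z\beta(z',z)$. For fixed $\eta,\delta>0$ and all large $m$, it bounds the generalization gap, with probability at least $1-\delta$, by
\begin{equation}\label{eq:dhs}
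\frac{2\mu}{m}+2(2\mu+\eta+M)\sqrt{\frac{2\log(2/\delta)}{m}}.
\end{equation}
The theory of uniform stability has since been settled up to constants. With $M_\beta=\sup\beta$, \citet{NN26a,NN26b} obtain a bound of order
\begin{equation}\label{eq:nn}
\frac{M_\beta\log(1/\delta)}{m}+M\sqrt{\frac{\log(1/\delta)}{m}}.
\end{equation}
This improves the dependence on $m$ in \eqref{eq:dhs}, but it ignores the shape of the kernel. We ask which feature of $\beta$ determines the tail of the gap, and how far into the tail the training set is as reliable as a test set.

\subsection{A Motivating Example}\label{sec:example}

Let $M=1$ and split the population into two equally likely groups, say prototypical and atypical images. Suppose that prototypes strongly affect the loss on atypical images, while all other effects are weak. Thus $\beta(z',z)=A\gg1$ if $z'$ is in the first group and $z$ is in the second, and $\beta(z',z)=1$ otherwise. The supremum, the mean, the root mean square, the operator norm and $\mu$ are all of order $A$. For $A=m/\log m$ and $\delta=1/m$, neither \eqref{eq:dhs} nor \eqref{eq:nn} tends to zero.

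To fit noise, however, an algorithm needs the influence of an example to come back to that example. Here every strong step away from the first group must be matched by a weak step back. The nonzero eigenvalues of the kernel, $(1\pm\sqrt A)/2$, record this fact. Theorem~\ref{thm:cycle} below shows that every algorithm with this kernel has gap $O(\sqrt{\log m/m})$ with probability at least $1-1/m$.

\subsection{Our Contribution}

Our first result, Theorem~\ref{thm:main}, says that the gap satisfies the Chernoff bound of an independent test set at all tilts up to nearly $1/(\rho+M)$, where $\rho\le\mu\le M_\beta$ is the spectral radius of $\beta$. Hence the factor $\log(1/\delta)$ in the stability term of \eqref{eq:nn} disappears over a wide range of $\delta$. Outside that range it multiplies $(1+\eta)\rho+M$ in place of a large multiple of $M_\beta$. The theorem holds at every sample size and needs no continuity or dimension assumption.

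Our second result, Theorem~\ref{thm:cycle}, removes $M_\beta$ altogether and has explicit constants. The price is that $\delta$ is replaced by $\delta/(e\sqrt m)$ and the leading constants are no longer sharp.

Our third result, Theorem~\ref{thm:lower}, gives lower bounds for each individual kernel. The exponential inequality fails at every tilt above $1/\rho$. For kernels bounded away from zero, $\rho$ also locates, within a factor of two, the deviation at which the worst-case tail stops being Gaussian.

\subsection{Related Work}

The bound of \citet{BE02} was improved by \citet{FV19} and \citet{BKZ20}. The last logarithmic factor was removed by \citet{NN26a}, and matching lower bounds for bounded losses are due to \citet{D26} and \citet{NN26b}. The latter paper also treats unequal sensitivities through the Frobenius norm of a deterministic matrix indexed by positions in the sample. Under locally elastic stability, the entries of that matrix are still worst cases over the data. \citet{YL23} replace the worst case by $L_q$ norms of the sensitivity. Such norms do not distinguish one-way influence from mutual influence.

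We borrow several ideas. \citet{NN26a} read an exponential moment as the expected number of fixed points of a random map, and bound it by a second moment. All our upper bounds start from this viewpoint, and Lemma~\ref{lem:small} is an adaptation of their argument. Determinants and topological degree are classical tools for anticipative changes of Gaussian measure \citep{UZ00}. For Poisson measures, \citet{P12} proves Girsanov identities when cyclic products of difference gradients vanish. Lemma~\ref{lem:sand} is a known property of abelian sandpiles \citep{Dhar90,G94}, and the induction in Lemma~\ref{lem:per} is in the style of \citet{GK71}. The symmetrized maximum over many random features in our tail lower bound follows \citet{D26}.

\section{Locally Elastic Stability and Its Spectrum}

Fix $m\ge2$. Let $S=(z_1,\dots,z_m)$ be drawn i.i.d.\ from a distribution $\cD$ on a standard Borel space $\cZ$, and let $S^{-i}$ be $S$ with its $i$th entry deleted. An algorithm returns $\cA_S$, and need not be symmetric. All functions are assumed jointly measurable. The generalization gap is
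\[
\Delta=\E_z l(\cA_S,z)-\frac1m\sum_{i=1}^m l(\cA_S,z_i).
\]

\begin{definition}[\citealp{DHS21}]
The algorithm has locally elastic stability $\beta/m$ if, for all $S\in\cZ^m$, $i\le m$ and $z\in\cZ$,
\[
|l(\cA_S,z)-l(\cA_{S^{-i}},z)|\le\beta(z_i,z)/m .
\]
\end{definition}

We use this property at a single sample size, so $\beta$ may depend on $m$ in any way.

\begin{definition}
The \emph{influence operator} is $Tf(z)=\E_{z'}[\beta(z',z)f(z')]$. For square integrable $\beta$, let $\rho$ be the spectral radius of $T$ on $L^2(\cD)$. The \emph{cycle averages} of $\beta$ are
\[
\Theta_k=\E\big[\beta(z_1,z_2)\beta(z_2,z_3)\cdots\beta(z_k,z_1)\big]\in[0,\infty],\qquad k\ge1,
\]
where the $z_i$ are i.i.d. In particular $\Theta_1=\E\beta(z,z)$.
\end{definition}

We always have $\rho\le\|T\|\le(\E\beta(z',z)^2)^{1/2}$. For bounded $\beta$, the kernel of $T^k$ is at most $M_\beta\mu^{k-1}$, so $\rho\le\mu$ as well.

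\section{Generalization Bounds}

\paragraph{Assumptions.} Throughout, $0\le l\le M$ with $M>0$, and the algorithm has locally elastic stability $\beta/m$.

Let $\varphi(u)=e^u-1-u$. For a tilt $t\in\mathbb R$ and a centering constant $c\in[0,M]$, put
\[
W_t=\exp\Big\{mt\Delta-m\,\E_z\varphi\big(t(c-l(\cA_S,z))\big)\Big\}.
\]
If $\cA_S$ does not depend on $S$, then $\E W_t=1$. This identity yields the inequalities of Hoeffding and Bennett. Our main theorem extends it to stable algorithms.

\begin{theorem}\label{thm:main}
For every $\eta>0$ and $L\ge1$ there is a constant $C=C(\eta,L)$ with the following property. Let $M_\beta<\infty$ and
\[
r\ge\max\{M+(1+\eta)\rho,\;M_\beta/L\}.
\]
Then, for all $c\in[0,M]$ and $|t|\le1/r$,
\begin{equation}\label{eq:mgf}
\E W_t\le\exp(C|t|M_\beta).
\end{equation}
Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
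\Delta\le\frac{CM_\beta}{m}+
\begin{cases}
M\sqrt{\dfrac{\log(1/\delta)}{2m}}&\text{if }\log(1/\delta)\le\dfrac{mM^2}{8r^2},\\[3mm]
\dfrac{r\log(1/\delta)}{m}+\dfrac{M^2}{8r}&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

The same bound holds for $-\Delta$, by passing to the loss $M-l$. Taking $c=0$ and $t=1/r$ in \eqref{eq:mgf}, and using $\varphi(-tl)\le t^2Ml/2$, gives a fast rate as well: with probability at least $1-\delta$,
\[
\Big(1-\frac{M}{2r}\Big)\E_zl(\cA_S,z)\le\frac1m\sum_{i=1}^ml(\cA_S,z_i)+\frac{r\log(1/\delta)+CM_\beta}{m}.
\]

One can take $C=26$ when $|t|M_\beta\le1/30$. In general, the constant from our proof is large and grows quickly with $L$. The next theorem is meant for kernels whose supremum is much larger than their spectral radius.

\begin{theorem}\label{thm:cycle}
For any kernel $\beta\ge0$, all $c\in[0,M]$ and all $|t|\le1/(8M)$,
\begin{equation}\label{eq:cycle}
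\E W_t\le e\sqrt m\,\exp\Big(\sum_{k\ge1}\frac{(4|t|)^k\Theta_k}{k}\Big).
\end{equation}
Consequently, let $p=\log(e\sqrt m/\delta)$ and $\Gamma=\sup_{k\ge1}p^{1-1/k}\Theta_k^{1/k}$. With probability at least $1-\delta$,
\[
\Delta\le M\sqrt{\frac pm}+\frac{16(Mp+\Gamma)}{m}.
\]
If $\beta$ is square integrable and $T$ has eigenvalues $\lambda_i$, then $\Gamma\le\max\{\Theta_1,\,(p\sum_i|\lambda_i|^2)^{1/2},\,p\rho\}$.
\end{theorem}

For the lower bounds, fix a bounded kernel $\beta(x',x)$ on any probability space, independent of $m$ and with $\rho>0$. By the Krein--Rutman theorem there is a bounded $\phi\ge0$ with $T\phi=\rho\phi$ everywhere and $\E\phi^2=1$. Let the examples be $z=(x,\omega)$, where $\omega=(\omega_1,\omega_2,\dots)$ consists of independent fair signs, independent of $x$. The kernel ignores $\omega$, so $\rho$ is unchanged.

\begin{theorem}\label{thm:lower}
In this setting the following hold.

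\emph{(a)} Fix $M>0$, $t>1/\rho$ and $c=M/2$. There is $c_0>0$ such that, for every large $m$, some algorithm with stability $\beta/m$ and loss in $[0,M]$ has $\E W_t\ge c_0\sqrt m$.

\emph{(b)} Suppose $\inf\beta>0$, so that $\chi=\rho\inf\phi/M_\beta>0$. Fix $\lambda>0$. Let $P^*$ be the supremum of $\Pb(\Delta\ge\lambda\sigma^2/\rho)$ over algorithms and losses with stability $\beta/m$ and $|l(\cA_S,z)-M/2|\le\sigma\phi(x)$, where $M=2\sigma\sup\phi$. As $m\to\infty$ and then $\sigma\to0$,
\[
\lambda^2-(\lambda-1)_+^2-o(1)\;\le\;\frac{2\rho^2}{m\sigma^2}\log\frac1{P^*}\;\le\;\lambda^2-\chi^2(\lambda-2)_+^2+o(1).
\]
\end{theorem}

Since $M$ in (a) may be arbitrarily small, the factor $1+\eta$ in the condition for \eqref{eq:mgf} cannot be replaced by a number below one, for any such kernel. In (b), the value $\lambda^2$ is the Gaussian exponent of a test set. It is valid for deviations up to $\sigma^2/\rho$ and fails beyond $2\sigma^2/\rho$.

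\begin{remark}
The second-moment count of fixed points works when $|t|M_\beta$ is small. To reach $|t|\rho$ near one, we count fixed points on all faces of a solid cube, with signs. Their total is known exactly from a degree formula. We then weight the faces, by a variational choice, so that the positive contributions dominate. For Theorem~\ref{thm:cycle}, we bound from below the probability that a given fixed point is the only one. The proofs are in the Appendix.
\end{remark}

\section{Comparisons with Other Stability Bounds}

\subsection{Locally Elastic Stability}

Under the assumptions of \eqref{eq:dhs}, the quantities $r$ and $CM_\beta$ do not depend on $m$. Theorem~\ref{thm:main} then gives
\[
\Delta\le M\sqrt{\frac{\log(1/\delta)}{2m}}+O(1/m),\qquad\text{uniformly over }\delta\ge e^{-mM^2/(8r^2)}.
\]
The leading term is smaller than that of \eqref{eq:dhs} by a factor of at least $4(1+2\mu/M)$. For fixed $\delta$, an expansion of this form also follows from the decomposition in \citet{NN26b}. Its remainder is of order $M_\beta\log(1/\delta)/m$, which overtakes the leading term once $\log(1/\delta)$ exceeds the order $mM^2/M_\beta^2$. Our remainder does not grow with $\log(1/\delta)$, and our range is set by $\rho$.

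\begin{example}[Regularized kernel methods]
Consider minimizing an empirical convex $1$-Lipschitz loss plus $\lambda\|f\|_K^2$, and suppose that the outputs have loss in $[0,M]$. Lemma~4.1 of \citet{DHS21} gives $\beta(z',z)=\sqrt{K(x',x')K(x,x)}/(2\lambda)$. This kernel has rank one, so
\[
\rho=\Theta_k^{1/k}=\frac{\E K(x,x)}{2\lambda}\quad\text{for all }k.
\]
In place of $\E K(x,x)$, the bound \eqref{eq:nn} uses $\sup_xK(x,x)$, and \eqref{eq:dhs} uses $\sup_x\sqrt{K(x,x)}\cdot\E\sqrt{K(x,x)}$.
\end{example}

\subsection{Uniform Stability}

If deleting an example changes the loss by at most $\gamma$, then we may take $\beta\equiv m\gamma$ and $L=1$. The constant $C$ then depends only on $\eta$, and \eqref{eq:tail} implies
\[
\Delta\le(1+\eta)\gamma\log(1/\delta)+C\gamma+M\sqrt{\frac{\log(1/\delta)}{2m}}+\frac{M\log(1/\delta)}{m}.
\]
The first and last terms can be dropped in the first case of \eqref{eq:tail}. For comparison, Corollary~1 of \citet{NN26a}, applied with replace-one parameter $2\gamma$, has coefficient $66e$ in front of $\gamma\log(1/\delta)$. \citet{NN26b} lower the underlying moment constant from $16$ to $15$.

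Conversely, a constant kernel has $\phi=\chi=1$. By Theorem~\ref{thm:lower}(b), a gap $\varepsilon=\lambda\sigma^2/\rho$ can occur with probability greater than $\delta=e^{-2\varepsilon/\gamma}$, while $M\sqrt{\log(1/\delta)/m}=O(\varepsilon/\sqrt\lambda)$. Now let $\lambda$ grow. Among bounds of the form
\[
\Delta\le\kappa\gamma\log(1/\delta)+O\big(\gamma+M\sqrt{\log(1/\delta)/m}\big),
\]
the infimum of the valid $\kappa$ therefore lies in $[1/2,1]$.

\section{Application to Stochastic Gradient Descent}

Our theorems apply to a randomized algorithm after averaging the loss over its internal randomness. Consider SGD on an $\alpha$-smooth convex loss that is $G(z)$-Lipschitz in the parameter, with $G_*=\sup G<\infty$. Suppose that the step sizes are at most $2/\alpha$ and sum to $s$, and that the averaged loss lies in $[0,M]$. Proposition~5.1 of \citet{DHS21} gives the rank-one kernel $\beta(z',z)=s(G_*+G(z'))G(z)$. Hence Theorems~\ref{thm:main} and~\ref{thm:cycle} hold with
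\[
\rho=s\,\E[(G_*+G(z))G(z)],\qquad \Gamma=p\rho .
\]
At $\delta=1/m$, Theorem~\ref{thm:cycle} keeps the gap at the test-set rate until $\rho$ is of order $M\sqrt{m/\log m}$. The expression \eqref{eq:dhs} leaves that rate as soon as $\rho\gg M$.

\section{Conclusion and Future Work}

The tail of the generalization gap under locally elastic stability is governed by the spectrum of the influence kernel. Two questions remain open. First, our threshold is sharp for the exponential inequality, but Theorem~\ref{thm:lower}(b) leaves a factor of two for the tail probability. Second, we do not know whether \eqref{eq:cycle} holds without the factor $\sqrt m$ and with $4$ replaced by $1+O(|t|M)$. Such a bound would combine the strengths of our two upper bounds.

\begin{thebibliography}{99}
\small
\bibitem[Bousquet and Elisseeff(2002)]{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
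\bibitem[Bousquet et~al.(2020)]{BKZ20} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem[Deng et~al.(2021)]{DHS21} Z.~Deng, H.~He, and W.~J. Su. Toward better generalization bounds with locally elastic stability. \emph{ICML}, 2021. arXiv:2010.13988.
\bibitem[Dewasurendra(2026)]{D26} P.~Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
\bibitem[Dhar(1990)]{Dhar90} D.~Dhar. Self-organized critical state of sandpile automaton models. \emph{Phys. Rev. Lett.}, 64:1613--1616, 1990.
\bibitem[Dunford and Schwartz(1963)]{DS63} N.~Dunford and J.~T. Schwartz. \emph{Linear Operators, Part II}. Interscience, 1963.
\bibitem[Feldman and Vondr\'ak(2019)]{FV19} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.
\bibitem[Fonseca and Gangbo(1995)]{FG95} I.~Fonseca and W.~Gangbo. \emph{Degree Theory in Analysis and Applications}. Oxford University Press, 1995.
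\bibitem[Gabrielov(1994)]{G94} A.~Gabrielov. Asymmetric abelian avalanches and sandpiles. Preprint, Cornell University, 1994.
\bibitem[Gruber and Kunz(1971)]{GK71} C.~Gruber and H.~Kunz. General properties of polymer systems. \emph{Comm. Math. Phys.}, 22:133--161, 1971.
\bibitem[Nguyen-Cung and Nguyen(2026a)]{NN26a} T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem[Nguyen-Cung and Nguyen(2026b)]{NN26b} T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem[Privault(2012)]{P12} N.~Privault. Girsanov identities for Poisson measures under quasi-nilpotent transformations. arXiv:1205.5158, 2012.
\bibitem[\"Ust\"unel and Zakai(2000)]{UZ00} A.~S. \"Ust\"unel and M.~Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
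\bibitem[Yuan and Li(2023)]{YL23} X.-T. Yuan and P.~Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. \emph{ICLR}, 2023.
\end{thebibliography}

\appendix
\section{Technical Details}

We write $[y]_u^v$ for $y$ clipped to $[u,v]$. For a vector $y\in\mathbb R^N$, $\bar y$ is the mean of its entries, and $|s|=\sum_is_i$ for $s\in[0,1]^N$. Since $W_0=1$, we assume $t\ne0$. Set
\[
b=e^{|t|M},\qquad q_S(z)=e^{t(c-l(\cA_S,z))}\in[1/b,b].
\]
Expanding $\varphi$ gives
\begin{equation}\label{eq:W}
W_t=\exp\big(m-m\E_zq_S(z)\big)\prod_{i=1}^mq_S(z_i).
\end{equation}

\paragraph{Passing to a cube.} Let $w_1,\dots,w_N\in\cZ$ with $N\ge m$. For $x\in\{0,1\}^N$ with $|x|=m$, let $S_x$ list the selected $w_j$ in index order. Put $q_i(x)=q_{S_x}(w_i)$ and $Q_{ij}=|t|b\,\beta(w_j,w_i)$. Two selections that differ by one swap share a sublist of length $m-1$. Applying stability twice for each swap gives
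\begin{equation}\label{eq:lip}
|q_i(x)-q_i(x')|\le d_i(x,x'):=\frac1m\sum_jQ_{ij}|x_j-x_j'|.
\end{equation}
The McShane formula $q_i(s)=\min\{b,\min_{x}(q_i(x)+d_i(s,x))\}$, with $x$ ranging over these selections, extends $q_i$ to a function $[0,1]^N\to[1/b,b]$ that satisfies \eqref{eq:lip} everywhere.

Theorem~\ref{thm:main} rests on the following two lemmas, proved in Sections~\ref{sec:key} and~\ref{sec:small}.

\begin{lemma}\label{lem:key}
Let $\theta\in(0,1)$, $B\ge1$ and $N\ge8m^2$. Let $Q\in[0,B]^{N\times N}$ and $g,h\in[1,B]^N$ satisfy $Qh\le\theta Nh$ and $Q^{\top}g\le\theta Ng$ entrywise. Let $q_i:[0,1]^N\to[1/e,e]$ satisfy \eqref{eq:lip}, and put
\[
W(x)=\exp\Big(m-\frac mN\sum_{i=1}^Nq_i(x)\Big)\prod_{i:x_i=1}q_i(x).
\]
Then the average $\overline W$ of $W(x)$ over $\{x\in\{0,1\}^N:|x|=m\}$ is at most a constant $C_0(\theta,B)$.
\end{lemma}

\begin{lemma}\label{lem:small}
If $|t|M_\beta\le1/30$, then $\E W_t\le\exp(26|t|M_\beta)$.
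\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $|t|\le1/r\le1/M$, we have $b\le e$, $|t|b\beta\le eL$, and
\[
\frac1{|t|b}\ge re^{-M/r}\ge r-M\ge(1+\eta)\rho .
\]
Let $\theta=(1+\eta)^{-1/2}$. The operator $U=|t|bT/\theta$ has spectral radius at most $\theta$, and its kernel is at most $eL/\theta$. Carleman's inequality \citep[Section~XI.6]{DS63} states that a Hilbert--Schmidt operator with eigenvalues $\lambda_i\neq1$ satisfies
\[
\|(I-U)^{-1}\|\,\Big|\prod_i(1-\lambda_i)e^{\lambda_i}\Big|\le\exp\big(\tfrac12+\tfrac12\|U\|_{\HS}^2\big).
\]
Here $|(1-\lambda_i)e^{\lambda_i}|\ge\exp(-|\lambda_i|^2/(1-\theta))$ and $\sum|\lambda_i|^2\le\|U\|_{\HS}^2\le(eL/\theta)^2$. So $h=\sum_{n\ge0}U^n\one$ has $L^2$ norm bounded in terms of $\eta$ and $L$. From the pointwise identity $h=1+Uh$ we get, everywhere,
\[
1\le h\le B,\qquad |t|b\,Th=\theta h-\theta,
\]
for some $B=B(\eta,L)\ge eL$. The adjoint of $T$ gives a function $g$ in the same way.

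Draw $w_1,\dots,w_N$ i.i.d.\ from $\cD$, and set $h_i=h(w_i)$ and $g_i=g(w_i)$. Condition on $w_i$ and apply Hoeffding's inequality, using the slack $\theta$ above. After a union bound over $i$, the hypotheses of Lemma~\ref{lem:key} hold with probability tending to one as $N\to\infty$. Since $\overline W\le e^{2m}$ always, $\limsup_N\E\overline W\le C_0$. Every $S_x$ has law $\cD^m$ and is independent of the unselected points. By \eqref{eq:W}, the law of large numbers and bounded convergence, $\E\overline W\to\E W_t$. Thus $\E W_t\le C_0$. Together with Lemma~\ref{lem:small}, this proves \eqref{eq:mgf} with $C=\max\{26,30\log C_0\}$.

For \eqref{eq:tail}, let $t>0$ and $u=tM$. Define $a\in[0,u]$ by $e^a=u/(1-e^{-u})$, and take $c=a/t$. Then $\varphi(a)=\varphi(a-u)$, so $\varphi(t(c-l))\le\varphi(a)$ by convexity. Let $Y\in\{a-u,a\}$ be a random variable with $\E e^Y=1$. By Hoeffding's lemma,
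\[
\varphi(a)=\E\varphi(Y)=-\E Y=\log\E e^{Y-\E Y}\le u^2/8 .
\]
Hence, for this $c$,
\begin{equation}\label{eq:hoef}
W_t\ge\exp(mt\Delta-mt^2M^2/8).
\end{equation}
By Markov's inequality, $\Delta\le CM_\beta/m+tM^2/8+\log(1/\delta)/(mt)$ with probability at least $1-\delta$. Take $t=\min\{1/r,\sqrt{8\log(1/\delta)/m}/M\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

We first prove an identity. Let $p_1,\dots,p_N:[0,1]^N\to[0,1]$ be Lipschitz. For $A\subseteq[N]$, consider the faces of the cube on which $s_i\in(0,1)$ for $i\in A$ and $s_i\in\{0,1\}$ for $i\notin A$. Let $\nu_A$ be the measure on their union with density
\[
\prod_{i\notin A:\,s_i=1}p_i(s)\prod_{i\notin A:\,s_i=0}(1-p_i(s))
\]
relative to $|A|$-dimensional Lebesgue measure (counting measure if $A=\emptyset$). Empty determinants equal one.

\begin{lemma}\label{lem:degree}
For all $\epsilon_1,\dots,\epsilon_N\ge0$,
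\[
\sum_{A\subseteq[N]}\int\det\big(\epsilon_i\one\{i=j\}-\partial_jp_i\big)_{i,j\in A}\,d\nu_A=\prod_{i=1}^N(1+\epsilon_i).
\]
\end{lemma}

\begin{proof}
For $y\in[-1,2]^N$ let $s_i=[y_i]_0^1$, and define
\[
\Phi_i(y)=\begin{cases}(1+y_i)(1-p_i(s)),&y_i\le0,\\ 1-p_i(s)+\epsilon_iy_i,&0\le y_i\le1,\\ 1+\epsilon_i-(2-y_i)p_i(s),&y_i\ge1.\end{cases}
\]
This Lipschitz map sends $[-1,2]^N$ into $\prod_i[0,1+\epsilon_i]$, and each facet into the corresponding facet. The straight-line homotopy to the increasing affine bijection between these boxes keeps boundary in boundary. So $\Phi$ has degree one at interior points of the target and degree zero outside it. For Lipschitz maps, $\int\det\nabla\Phi$ equals the integral of the degree \citep[Chapter~5]{FG95}, which is $\prod_i(1+\epsilon_i)$.

Now split the domain into its $3^N$ unit cubes, and let $A=\{i:0<y_i<1\}$. For $j\notin A$, column $j$ of $\nabla\Phi$ vanishes off the diagonal. Its diagonal entry is $1-p_j$ if $s_j=0$, and $p_j$ if $s_j=1$. The remaining block is the matrix in the statement.
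\end{proof}

In the rest of this subsection, $c_0,c_1>0$ and the constants in $O(\cdot)$ depend only on $\theta$ and $B$. Set
\[
v_i=\frac{h_i}{eBg_i}\in\Big[\frac1{eB^2},\frac1e\Big],\qquad
\xi(s)=\frac{\frac12-[\,|s|-m\,]_0^1}{\sqrt m},\qquad
p_i(s)=\frac mN\big(q_i(s)+v_i\xi(s)\big).
\]
Then $q_i+v_i\xi\in[1/(2e),3]$, so $0<p_i\le1/2$. The purpose of $\xi$ is to recover the factor $\sqrt m$ that would be lost by restricting to $|x|=m$. Almost everywhere on each face, for free coordinates $i,j$,
\[
N\partial_jp_i=G_{ij}-\zeta v_i,\qquad\text{where } |G_{ij}|\le Q_{ij}\text{ and }\zeta=\sqrt m\,\one\{m<|s|<m+1\}.
\]
Apply Lemma~\ref{lem:degree} with $\epsilon_i=k_i/N$, where $k_i>0$ will be chosen below. Multiply row $i$ of each matrix by $(k_iv_i)^{-1/2}$ and column $j$ by $(v_j/k_j)^{1/2}$. This gives
\begin{equation}\label{eq:id}
\sum_A\Big(\prod_{i\in A}\frac{k_i}N\Big)\int\det(I-H+\zeta uu^\top)\,d\nu_A=\prod_i\Big(1+\frac{k_i}N\Big)\le e^{\bar k},
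\end{equation}
where, for $i,j\in A$,
\[
H_{ij}=G_{ij}\sqrt{\frac{v_j}{v_ik_ik_j}},\qquad u_i=\sqrt{\frac{v_i}{k_i}}.
\]
We compare the left side of \eqref{eq:id} with
\[
F(k)=\sum_A\Big(\prod_{i\in A}\frac{k_i}N\Big)\int\Big(1+\zeta\sum_{j\in A}\frac{v_j}{k_j}\Big)d\nu_A .
\]
Neither $\nu_A$ nor $\zeta$ depends on $k$, so $F$ is a polynomial in $k$ with nonnegative coefficients.

\paragraph{Bounding $\overline W$ by $F(0)$.} We have $F(0)\ge\sum_j(v_j/N)\int\zeta\,d\nu_{\{j\}}$. Take a vertex $x$ with $|x|=m$, an index $j$ with $x_j=0$, and the open edge from $x$ in direction $j$. On this edge $\zeta=\sqrt m$, $|q_i(s)-q_i(x)|\le B/m$ and $\xi^2\le1/m$. Therefore
\[
\log p_i(s)=\log\frac{mq_i(x)}{N}+\frac{v_i\xi(s)}{q_i(x)}+O(1/m),\qquad
\log(1-p_i(s))=-p_i(s)+O(m^2/N^2).
\]
Since $N\ge8m^2$, the logarithm of the density of $\nu_{\{j\}}$ on this edge is
\[
m\log\frac m{eN}+\log W(x)+\xi(s)\Big(\sum_{i:x_i=1}\frac{v_i}{q_i(x)}-m\bar v\Big)+O(1).
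\]
The function $\xi$ has mean zero along the edge. By Jensen's inequality, the edge has mass at least $e^{-O(1)}(m/(eN))^mW(x)$. Sum over $x$ and over the $N-m$ choices of $j$. Using $m!\le e\sqrt m(m/e)^m$ and $\binom Nm\ge N^m/(2\,m!)$, we obtain
\begin{equation}\label{eq:F0}
F(0)\ge e^{-O(1)}\sqrt m\Big(\frac m{eN}\Big)^m\binom Nm\overline W\ge c_0\overline W .
\end{equation}

\paragraph{Choosing the weights.} Let $\alpha=(1-\theta)/8$, and let $K_0$ be a large constant to be fixed at the end. For $y\in[0,\infty)^N$, put $k_i(y)=K_0+\alpha\bar y+y_i$. Since $F$ is a nonzero polynomial, $F(k(y))e^{-\bar k(y)}$ attains its maximum. Fix a maximizer $y$, and write $k=k(y)$ and $K=K_0+\alpha\bar y$. Then
\begin{equation}\label{eq:k}
\min_ik_i\ge K\ge K_0,\qquad \bar k\le2K/\alpha,\qquad F(k)e^{-\bar k}\ge F(0)e^{-K_0},
\end{equation}
where the last inequality follows by comparison with $y=0$. For $d\in[0,\infty)^N$, monotonicity and maximality give
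\[
F(k+d)\le F(k(y+d))\le F(k)e^{(1+\alpha)\bar d}.
\]

Draw $(A,s)$ with probability proportional to its contribution to $F(k)$. Given $(A,s)$, choose $A'=A$ with weight $1$, or $A'=A\setminus\{j\}$ with weight $\zeta v_j/k_j$ for $j\in A$. Thus $A'$ indexes the monomial of $F$ that was selected. Taking $d_j=k_ja_j$ above, we get for all $a\in[0,\infty)^N$
\begin{equation}\label{eq:pois}
\E\prod_{j\in A'}(1+a_j)=\frac{F(k+d)}{F(k)}\le\exp\Big(\frac{1+\alpha}N\sum_jk_ja_j\Big).
\end{equation}
Define
\[
J=\frac{\det(I-H+\zeta uu^\top)}{1+\zeta\|u\|^2}=\frac{\det(I-H)+\zeta u^\top\adj(I-H)u}{1+\zeta\|u\|^2}.
\]
Then \eqref{eq:id} reads $F(k)\,\E J\le e^{\bar k}$. We will show that $\E J\ge c_1/2$ for a suitable $K_0=K_0(\theta,B)$. By \eqref{eq:F0} and \eqref{eq:k}, this gives $\overline W\le2e^{K_0}/(c_0c_1)$ and proves the lemma. Below, $o(1)$ refers to $K_0\to\infty$, uniformly in everything except $\theta$ and $B$.

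\paragraph{Discarding large faces.} We have $|H_{ij}|\le B^2/K$, so $\|H\|_{\HS}\le|A|B^2/K$. Both $|\det(I-H)|$ and $\|\adj(I-H)\|$ are at most $\prod_i(1+\sigma_i)$, where $\sigma_i$ are the singular values of $H$. The AM--GM and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:crude}
|J|\le\big(1+B^2\sqrt{|A|}/K\big)^{|A|}.
\end{equation}
Put $\Lambda=4K/\alpha\ge(1+\alpha)\bar k$. For $n\ge\Lambda$, taking $1+a_j=n/\Lambda$ in \eqref{eq:pois} gives $\Pb(|A'|=n)\le(e\Lambda/n)^n$. If $n>8e\Lambda$ and $K_0$ is large, then
\[
\frac{e\Lambda}{n}\Big(1+\frac{B^2\sqrt{2n}}K\Big)\le\frac18+O(n^{-1/2})\le\frac14,
\qquad 1+\frac{B^2\sqrt{2n}}K\le2^n .
\]
Since $|A|\le|A'|+1$, it follows that
\begin{equation}\label{eq:large}
\E\big[(1+|J|)\one\{|A'|>8e\Lambda\}\big]\le2\sum_{n>8e\Lambda}2^{-n}=o(1).
\end{equation}
On the complementary event $|A|=O(K)$, and \eqref{eq:crude} gives $|J|\le e^{O(\sqrt K)}$.

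\paragraph{Discarding unbalanced faces.} Call an index $i$ \emph{heavy} if $i\in A'$ and $\sum_{j\in A'}f_j/k_j>1-4\alpha$ for at least one of the two vectors
\[
f_j=Q_{ij}h_j/h_i,\qquad f_j=Q_{ji}g_j/g_i .
\]
In either case $0\le f_j\le B^2$ and $\bar f\le\theta$. Let $\tau=\alpha K/B^2$, so that $\tau f_j/k_j\le\alpha$. Apply \eqref{eq:pois} with
\[
1+a_j=e^{\tau f_j/k_j}\big(1+\one\{j=i\}N/k_i\big).
\]
Then $N^{-1}\sum_jk_ja_j\le(1+\alpha)\tau\theta+e^\alpha$. Also $(1+\alpha)^2\theta\le1-5\alpha$ and $(1+\alpha)e^\alpha\le2$. By Markov's inequality,
\[
\Pb(i\text{ is heavy})\le\frac{2k_i}N\exp\big(2+(1-5\alpha)\tau-(1-4\alpha)\tau\big)=\frac{2k_i}Ne^{2-\alpha\tau}.
\]
So a heavy index exists with probability $O(Ke^{-\alpha^2K/B^2})$. Let $\mathcal G$ be the event that $|A'|\le8e\Lambda$ and no index is heavy. Combining the last estimate with \eqref{eq:large} and the bound $e^{O(\sqrt K)}$, we get
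\begin{equation}\label{eq:bad}
\E\big[(1+|J|)\one_{\mathcal G^c}\big]=o(1).
\end{equation}

\paragraph{The remaining faces.} On $\mathcal G$, the vector $\psi_j=\sqrt{g_jh_j/k_j}$ satisfies
\[
\sum_{j\in A'}|H_{ij}|\psi_j\le(1-4\alpha)\psi_i,\qquad \sum_{j\in A'}|H_{ji}|\psi_j\le(1-4\alpha)\psi_i\qquad(i\in A').
\]
By Schur's test, the $A'\times A'$ block of $H$ has operator norm at most $1-4\alpha$. There is at most one further row and column, each of Euclidean norm $O(K^{-1/2})$. Hence $\|H\|\le1-3\alpha$ for large $K_0$. Moreover, $|\tr H|$ and $\|H\|_{\HS}$ are at most $|A|B^2/K=O(1)$. Therefore
\[
\log\det(I-H)=-\sum_{n\ge1}\frac{\tr H^n}n\ge-|\tr H|-\frac{\|H\|_{\HS}^2}{3\alpha}\ge-O(1).
\]
For $u'=(I-H)^{-1}u$ we have $2u^\top u'-\|u\|^2=\|u'\|^2-\|Hu'\|^2\ge0$. Thus, on $\mathcal G$,
\[
J=\det(I-H)\,\frac{1+\zeta u^\top u'}{1+\zeta\|u\|^2}\ge\frac12\det(I-H)\ge c_1,
\]
where $c_1$ does not depend on $K_0$. By \eqref{eq:bad}, $\E J\ge c_1/2$ once $K_0$ is large enough. \qed

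\subsection{Proof of Lemma~\ref{lem:small}}\label{sec:small}

Let $\lambda=|t|M_\beta$ and $\hat q_S=q_S/\E_zq_S$. By \eqref{eq:W} and $e^{1-y}\le1/y$, we have $W_t\le\prod_i\hat q_S(z_i)$.

Let $\Pi_1,\dots,\Pi_m$ be independent Poisson processes on $\cZ\times(0,\infty)$ with intensity $\cD\otimes\mathrm{Leb}$. Call a tuple $((z_i,y_i))_{i\le m}\in\prod_i\Pi_i$ \emph{fixed} if each $(z_i,y_i)$ minimizes $y/\hat q_S(z)$ over $\Pi_i$, where $S=(z_1,\dots,z_m)$. Let $X$ count the fixed tuples. By the Mecke formula,
\[
\E X=\iint\prod_ie^{-y_i/\hat q_S(z_i)}\,dy\,d\cD^m(S)=\E\prod_i\hat q_S(z_i)<\infty .
\]
The same formula shows that $\E X^2/\E X$ is the mean of $X$ when a fixed tuple is planted according to this integrand. Under planting, the variables $T_i=y_i/\hat q_S(z_i)$ are independent standard exponentials given $S$. The other points of $\Pi_i$ form a Poisson process on $\{y>T_i\hat q_S(z)\}$.

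Suppose that another fixed tuple, with sample $S'$, differs from the planted one exactly on a set $A$ of size $k$. The two loss functions differ by at most $2kM_\beta/m$. So for $i\in A$,
\[
T_i\hat q_S(z_i')\le y_i'\le y_i\frac{\hat q_{S'}(z_i')}{\hat q_{S'}(z_i)}\le T_i\hat q_S(z_i')e^{4\lambda k/m}.
\]
This confines $(z_i',y_i')$ to a region of intensity $T_i(e^{4\lambda k/m}-1)$. Summing over $A$ and using $\binom mk\le(em/k)^k$,
\[
\E X\le\frac{\E X^2}{\E X}\le1+\sum_{k=1}^m\binom mk\big(e^{4\lambda k/m}-1\big)^k\le\sum_{k\ge0}\big(4\lambda e^{1+4\lambda}\big)^k\le\frac1{1-13\lambda}\le e^{26\lambda}.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:cycle}}

We need two facts about a square matrix $G$ with nonnegative entries. Its principal submatrix on a set $V$ is denoted by $G_V$.

\begin{lemma}[\citealp{Dhar90,G94}]\label{lem:sand}
Let $G$ be $n\times n$ with spectral radius below one. Call $v\in(0,1]^n$ \emph{allowed} if every nonempty $Y\subseteq[n]$ contains an $i$ with $v_i>\sum_{j\in Y}G_{ij}$. The allowed set has volume at least $\det(I-G)$.
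\end{lemma}

\begin{proof}
It suffices to show that the allowed set meets every coset of the lattice $(I-G)\mathbb Z^n$. Start from a representative $v^0$ whose coordinates all exceed one. Whenever some $v_j>1$, \emph{topple} $j$ by subtracting column $j$ of $I-G$. Coordinates stay positive. Since $(I-G)^{-1}$ has nonnegative entries, the vector of toppling counts is at most $(I-G)^{-1}v^0$. So the process stops at some $v\in(0,1]^n$, after every index has toppled. Given $Y$, let $i\in Y$ be the index whose last toppling came first. Just after that toppling $v_i>G_{ii}$, and each other $j\in Y$ later adds at least $G_{ij}$.
\end{proof}

\begin{lemma}\label{lem:per}
Let $G$ be $N\times N$ and $b>1$. There is $U\subseteq[N]$ such that $G_U$ has spectral radius below one and
\[
\frac{b^{N-|U|}}{\det(I-G_U)}\le\per(I+b^3G).
\]
\end{lemma}

\begin{proof}
Let $P_j(V)=\per(I+b^jG_V)$ and $D(V)=\det(I-G_V)$. For a directed simple cycle $\pi$, loops included, let $G_\pi$ be the product of the entries along it. For $i\in V$, expanding along the cycle through $i$ gives
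\[
P_j(V)=P_j(V\setminus i)+\sum_{i\in\pi\subseteq V}b^{j|\pi|}G_\pi P_j(V\setminus\pi),\qquad
D(V)=D(V\setminus i)-\sum_{i\in\pi\subseteq V}G_\pi D(V\setminus\pi).
\]
Choose $U$ to minimize $b^{-|U|}P_3(U)$. Then $P_3(U\setminus Y)\ge b^{-|Y|}P_3(U)$ for $Y\subseteq U$, so the recursion for $P_3$ gives $\sum_{i\in\pi\subseteq U}b^{2|\pi|}G_\pi\le1-1/b$. Hence, for all $i\in V\subseteq U$,
\[
P_2(V)\le(2-1/b)P_2(V\setminus i)\le bP_2(V\setminus i).
\]
Thus $P_2(V\setminus\pi)\ge b^{-|\pi|}P_2(V)$, and the recursion for $P_2$ gives
\[
1-\sum_{i\in\pi\subseteq V}b^{|\pi|}G_\pi\ge\frac{P_2(V\setminus i)}{P_2(V)}\ge\frac1b .
\]
We claim that $D(V)>0$ and $D(V)/D(V\setminus i)\ge P_2(V\setminus i)/P_2(V)$ for $i\in V\subseteq U$. If this holds for smaller sets, then $D(V\setminus\pi)\le b^{|\pi|-1}D(V\setminus i)$. The recursion for $D$ and the last display then give the claim for $V$.

All principal minors of $I-G_U$ are therefore positive, so $\det(yI-G_U)>0$ for $y\ge1$. By the Perron--Frobenius theorem, $G_U$ has spectral radius below one. Finally, telescoping the claim gives
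\[
1/D(U)\le P_2(U)\le P_3(U)\le b^{|U|-N}P_3([N]).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Let $N$ be Poisson with mean $2m$, and let $w_1,\dots,w_N$ be i.i.d.\ from $\cD$. If $N<m$, put $Z=0$. Otherwise let $p_i=q_i/2$, with $q_i$ as in \eqref{eq:lip}, and put
\[
Z=\sum_{x\in\{0,1\}^N}\prod_{i=1}^N|I_i(x)|,\qquad
I_i(x)=\begin{cases}[0,p_i(x))&\text{if }x_i=1,\\(p_i(x),1]&\text{if }x_i=0.\end{cases}
\]
Keeping only the terms with $|x|=m$ and using \eqref{eq:W},
\begin{equation}\label{eq:slice}
\E Z\ge\sum_{n\ge m}\frac{e^{-2m}(2m)^n}{m!(n-m)!}\,\E\Big[\Big(1-\frac{\E_zq_S}2\Big)^{n-m}\prod_{i=1}^m\frac{q_S(z_i)}2\Big]=\frac{e^{-m}m^m}{m!}\E W_t\ge\frac{\E W_t}{e\sqrt m}.
\end{equation}

Next we bound $Z$ for fixed $w_1,\dots,w_N$. Each length $|I_i(x)|$ lies in $[a,b/2]$, where $a=1-b/2$. Let $G=Q/(2ma)$, and take $U$ from Lemma~\ref{lem:per}. Fix the coordinates of $x$ outside $U$, and consider the boxes $R_x=\prod_{i\in U}I_i(x)\subseteq[0,1]^U$. Parametrize $y\in R_x$ by $v_i=|y_i-p_i(x)|/|I_i(x)|\in(0,1]$.

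Suppose that $y$ also lies in $R_{x'}$, where $x'$ differs from $x$ on a nonempty set $Y\subseteq U$. For $i\in Y$, the point $y_i$ lies between $p_i(x)$ and $p_i(x')$. By \eqref{eq:lip}, $v_i\le\sum_{j\in Y}G_{ij}$, so $v$ is not allowed for $G_U$. The allowed parts of the boxes are therefore disjoint, and Lemma~\ref{lem:sand} gives $\sum_{x_U}\operatorname{vol}(R_x)\le1/\det(I-G_U)$. Each coordinate outside $U$ has two values and contributes a factor at most $b/2$. Hence
\[
Z\le\frac{b^{N-|U|}}{\det(I-G_U)}\le\per(I+b^3G).
\]
Since $b\le e^{1/8}$, we have $b^4/a\le4$, so $b^3G_{ij}\le4|t|\beta(w_j,w_i)/(2m)$. Expand the permanent over principal submatrices and use $\E\binom Nn=(2m)^n/n!$. The exponential formula for permutations gives
\[
\E Z\le\sum_{n\ge0}\frac{(4|t|)^n}{n!}\sum_{\varsigma\in\mathfrak S_n}\ \prod_{\text{cycles }\pi\text{ of }\varsigma}\Theta_{|\pi|}=\exp\Big(\sum_{k\ge1}\frac{(4|t|)^k\Theta_k}k\Big).
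\]
With \eqref{eq:slice}, this proves \eqref{eq:cycle}.

For the tail bound, assume $\Gamma<\infty$ and take $t=\min\{4\sqrt{p/m}/M,\,1/(8M),\,p/(8\Gamma)\}$. Since $\Theta_k\le p(\Gamma/p)^k$, the series in \eqref{eq:cycle} is at most $p$. By \eqref{eq:hoef} and Markov's inequality, $\Delta\le tM^2/8+2p/(mt)$ with probability at least $1-\delta$. This implies the stated bound. Finally, for square integrable $\beta$ and $k\ge2$, Lidskii's theorem gives $\Theta_k=\tr T^k\le\rho^{k-2}\sum_i|\lambda_i|^2$. So $p^{k-1}\Theta_k\le(p\rho)^{k-2}\cdot p\sum_i|\lambda_i|^2$, which gives the bound on $\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Our algorithms output their own loss function. Write $z_j=(x_j,(\omega_{jk})_k)$, and let
\[
U_k(x)=\frac1m\sum_j\beta(x_j,x)\omega_{jk},
\]
with the same normalization for samples of size $m-1$. Deleting $z_j$ changes each $U_k(x)$ by at most $\beta(x_j,x)/m$. For small $a\ge0$, let $\Pb_a$ be the law under which the examples are i.i.d.\ with density $d_a(z)=1+a\phi(x)\omega_1$. Under $\Pb_a$, the mean of $U_1(x)$ is $a\rho\phi(x)$. The statistics $V_k=m^{-1}\sum_i\phi(x_i)\omega_{ik}$ satisfy $\E_aV_1=a$.

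\paragraph{Part (a).} Let $f(z)=\omega_1U_1(x)/\rho$ and
\[
l(\cA_S,z)=M/2-t^{-1}\log\big(1+[f(z)]_{-\kappa}^{\kappa}\big).
\]
Choose $\kappa\in(0,1/2)$ so small that $l\in[0,M]$ and $t\rho(1-\kappa)\ge1$. The second condition gives stability $\beta/m$. Since $f$ is odd in $\omega_1$, we have $\E_zq_S=1$, and so $W_t=\prod_i(1+[f(z_i)]_{-\kappa}^\kappa)$.

For $0\le a\le\kappa/(2\sup\phi)$, write
\[
e_i:=\frac{1+f(z_i)}{d_a(z_i)}-1=\frac1m\sum_jH_a(z_j,z_i),\qquad
H_a(z',z)=\frac{\omega_1\big(\omega_1'\beta(x',x)/\rho-a\phi(x)\big)}{d_a(z)}.
\]
The kernel $H_a$ is bounded uniformly in $a$, and under $\Pb_a$ it has mean zero in each argument. Hence $\E_a(\sum_ie_i)^2$ and $\E_a\sum_ie_i^2$ are bounded uniformly in $m$ and $a$. By Hoeffding's inequality, $\max_i|e_i|\to0$ in probability, uniformly in $a$. So there is a constant $C_1$ such that, for large $m$, the event
\[
E_a=\Big\{\max_i|e_i|\le\frac\kappa4,\quad\sum_i(e_i-e_i^2)\ge-C_1,\quad|V_1-a|\le\frac{C_1}{\sqrt m}\Big\}
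\]
has $\Pb_a(E_a)\ge1/2$. On $E_a$ no clipping occurs at the training points, so $W_t\ge e^{-C_1}\prod_id_a(z_i)$. Therefore $\E[W_t\one_{E_a}]\ge e^{-C_1}/2$. Along a grid of values of $a$ with spacing $3C_1/\sqrt m$, the events $E_a$ are disjoint. Summing over the grid proves (a).

\paragraph{Part (b).} For the left inequality, apply \eqref{eq:mgf} with $c=M/2$, $L=M_\beta/\rho$, $r=M+(1+\eta)\rho$ and $t=\min\{\lambda/\rho,1/r\}$. As $\sigma\to0$ we have $M\to0$ and $\E_z\varphi(t(c-l))\le(1+o(1))t^2\sigma^2/2$. By Markov's inequality,
\[
\log\frac1{P^*}\ge m\sigma^2\Big(\frac{t\lambda}\rho-(1+o(1))\frac{t^2}2\Big)-CtM_\beta .
\]
Let $m\to\infty$, then $\sigma\to0$, then $\eta\to0$. In the limit $t\rho\to\min\{\lambda,1\}$, which gives the claim.

For the right inequality, put $a=\lambda\sigma/\rho$, so that the target gap is $\sigma a$. If $\lambda\le2$, use the fixed loss $M/2-\sigma\phi(x)\omega_1$ and Cram\'er's theorem. If $\lambda>2$, let $s=\chi(\lambda-2)\sigma/\rho$ and $K=\lfloor e^{ms^2/2}/m^2\rfloor$. With empty maxima equal to zero, set
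\[
f(z)=\frac12\Big(\max_{k\le K:\,\omega_k=1}U_k(x)_+-\max_{k\le K:\,\omega_k=-1}U_k(x)_+\Big),\qquad
l(\cA_S,z)=\frac M2-[f(z)]_{-\sigma\phi(x)}^{\sigma\phi(x)} .
\]
This loss has stability $\beta/m$. Its population mean is $M/2$, because $f$ is odd in $\omega$. Let $E_k$ be the event that $V_k\ge a$ and that, for all $i\le m$ and all $k'\le K$ other than $k$,
\[
U_k(x_i)\ge a\rho\phi(x_i),\qquad U_{k'}(x_i)\le M_\beta s .
\]
The definition of $\chi$ gives $a\rho\phi-M_\beta s\ge2\sigma\phi>0$, so these events are disjoint. On $E_k$ we have $\omega_{ik}f(z_i)\ge\sigma\phi(x_i)$ for every $i$, and hence $\Delta=\sigma V_k\ge\sigma a$. By symmetry, $P^*\ge K\,\Pb(E_1)$.

Fix $a'$ slightly larger than $a$. Under $\Pb_{a'}$, the conditions on $V_1$ and $U_1$ hold with probability tending to one, by Hoeffding's inequality and $\inf\phi>0$. Given the $x_j$, the other signs are still fair, so the remaining conditions fail with probability at most $mKe^{-ms^2/2}\le1/m$. Thus $\Pb_{a'}(E_1)\to1$. A change of measure and the law of large numbers give
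\[
\Pb(E_1)\ge\exp\big(-m\,\E[d_{a'}\log d_{a'}]-o(m)\big).
\]
Let $a'\downarrow a$ and use $\E[d_a\log d_a]=a^2/2+O(a^4)$. We conclude that
\[
\limsup_{m\to\infty}\frac1m\log\frac1{P^*}\le\frac{a^2-s^2}2+O(a^4)=\frac{\sigma^2}{2\rho^2}\big(\lambda^2-\chi^2(\lambda-2)^2\big)+O(\sigma^4).\qquad\qed
\]

\end{document}
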